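# Rounds, Not Orders: The Exact Impact of Adaptivity in Group-Feature Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-feature interpretation asks which $k$ input features, moved by at most $\rho$ in $L_2$ norm, raise the loss the most. Standard saliency methods answer from a single batch of derivatives. We ask how important a group can be found from derivatives of all orders, collected in $R$ adaptive batches. For wide ReLU networks with Gaussian weights, $d\gg k$ features and $o(k\log(d/k))$ queries, we find the exact asymptotic answer for every $R$. After normalization, the squared importance of the best group is the area under an explicit curve. The best $R$-round method obtains the largest area of an $R$-step staircase under that curve, and it needs only gradients. Three consequences follow. First, at depth $L$, reaching a $1-\epsilon$ fraction of the optimum takes $\Theta(1+\min\{1,L\rho\}/\epsilon)$ rounds. Second, at large depth, Taylor expansions of any order find less than 21% of the optimum, and one-batch methods find less than 39%. Third, for every fixed $R$, the selected features carry a vanishing share of the optimal saliency map.

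## 1 Introduction

A saliency map should tell a user which parts of an input a prediction depends on. Singla et al. (2019) made this aim precise: among perturbations that touch at most $k$ features and have norm at most $\rho$, find the one with the largest loss. To make the problem tractable they replaced the loss by its first- or second-order Taylor expansion, obtaining the methods CAFO and CASO. Their theory compares these surrogates with each other. It does not say how much of the original optimum either one finds.

These methods, like those of Simonyan et al. (2013), Smilkov et al. (2017) and Sundararajan et al. (2017), are restricted in two ways:

- **Low order:** They use at most two derivatives of the loss.
- **One round:** They choose all differentiation points before seeing any derivative.

We remove both restrictions and ask: *how important a group can be found from derivatives of all orders, collected in $R$ adaptive rounds?* For random deep ReLU networks, the answer depends on the network only through its limiting kernel $\kappa$.

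**Theorem 1 (informal version).** *Up to a common normalization, the squared importance of the best group is the area under $\kappa'$ over $[1/(1+\rho^2),1]$. The largest squared importance reachable in $R$ rounds is the largest area of an $R$-step staircase under the same curve.*

Theorems 3 and 4 are the formal version. The staircase arises as follows. Once a fraction $q$ of the squared norm of the perturbed input has been fixed, the predictable part of the final gradient has squared norm $\kappa'(q)$. Every feature selected in the next step must rely on that prediction. Only a new round can improve it. Higher derivatives and more parallel queries cannot.

Earlier work on random networks determines the order of the distance to an adversarial example, at radii where the network is nearly linear (Bartlett et al., 2021; De Palma et al., 2021). Our radius is a constant fraction of the input norm, where linearity fails. Winer & Hanin (2025) study the unconstrained input landscape with the replica method. Rounds are a classical resource in optimization (Nemirovski, 1994; Balkanski & Singer, 2018), and Axiotis et al. (2023) advocate adaptivity for feature attribution.

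The closest sharp result we know concerns large-average Gaussian subtensors. There, Bhamidi et al. (2025) find the exact limit of online algorithms, which see coordinates in a prescribed order. Our bound allows arbitrary dense queries, applies to networks of finite width, and is exact for each number of rounds. We know of no earlier exact trade-off of this kind for interpretation methods.

## 2 Problem Setup and Notation

Let $x\in\mathbb R^d$ be an input, $y\in\{1,\dots,c\}$ a label, $f(x)\in\mathbb R^c$ the logits and $\ell$ the cross-entropy loss. Unmarked norms are Euclidean or operator norms. We write $P_V$ for the projection onto $V$, $P_V^\perp$ for its complement, and $\mathbb R^S$ for the vectors supported in $S$. Put
$$N:=k\log(d/k).$$

**Definition 1 (Importance of a Group).** For a set $S$ of features, let
$$I(S):=\max_{\Delta\in\mathbb R^S,\ \|\Delta\|\le\rho}\ell(f(x+\Delta),y),\qquad I^*:=\max_{|S|\le k}I(S).$$

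Thus $I^*$ is the group-feature importance of Singla et al. If $\Delta^*$ attains it, then $|\Delta^*|$ is the saliency map they aim for. Scoring a method by $I(S)$ gives it the best magnitudes on its support for free.

**Definition 2 (An $R$-Round Method).** A query at any $x'\in\mathbb R^d$ returns $f(x')$ and the matrix $W(x')$ of logit gradients. An *$R$-round method* submits $R$ batches with $o(N)$ queries in total, and then outputs a set $S$. Each batch may depend on earlier answers and on private randomness. Computation is unrestricted. The method is *local* if its only query is $x$.

The logits of a ReLU network are affine near a generic point. A query therefore determines every derivative of the loss there, including the Hessian $W(\operatorname{diag}(p)-pp^T)W^T$ of Singla et al., where $p$ is the softmax vector.

**The network.** We use $L$ hidden layers of width $n$ with the usual He scaling. Let $\varphi(t)=\sqrt2\max(t,0)$. Let $G\in\mathbb R^{n\times d}$, $G_1,\dots,G_{L-1}\in\mathbb R^{n\times n}$ and $a_1,\dots,a_c\in\mathbb R^n$ have independent standard Gaussian entries. Define
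$$z^1=z,\qquad z^{l+1}=\frac{G_l\varphi(z^l)}{\sqrt n},\qquad \Phi(z)=\frac{\varphi(z^L)}{\sqrt n},\qquad f_j(x)=\langle a_j,\Phi(Gx)\rangle .$$

**The regime.** The numbers $L,R\ge1$, $c\ge2$ and $\rho>0$ are fixed. The input is a deterministic unit vector, and
$$k\to\infty,\qquad d/k\to\infty,\qquad n/N\to\infty,\qquad \sqrt k\,\|x\|_\infty\to0. \tag{1}$$
The width may be much smaller than $d$. The last condition holds whenever the entries of $x$ have comparable size. We write $o_P$ and $O_P$ for orders in probability.

Since $c$ is fixed, results proved for each fixed label also hold for the predicted label. Output biases of size $o(\sqrt N)$ change the loss by $o(\sqrt N)$, so they can be used to set the confidence without affecting any result.

**The constants.** Let $\kappa$ be the $L$-fold composition of the arc-cosine kernel (Cho & Saul, 2009),
$$\kappa_1(q)=\big(\sqrt{1-q^2}+q(\pi-\arccos q)\big)/\pi .$$
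The derivative $\kappa'$ is continuous and strictly increasing on $[-1,1]$. It is positive on $(-1,1]$, and $\kappa(1)=\kappa'(1)=1$. With $q_0:=1/(1+\rho^2)$, define
$$v_*^2:=(1+\rho^2)\int_{q_0}^1\kappa'(q)\,dq,\qquad v_{\rm loc}:=\max_{0\le r\le\rho}r\,\kappa'\big((1+r^2)^{-1/2}\big),$$
$$v_R^2:=(1+\rho^2)\max_{q_0\le q_1\le\dots\le q_{R+1}=1}\ \sum_{t=1}^R\kappa'(q_t)(q_{t+1}-q_t). \tag{2}$$
Splitting a step strictly increases the area. Hence $v_1<v_2<\dots\to v_*$, and a maximizer in (2) has $q_1<\dots<q_{R+1}$.

## 3 The Impact of High-Order Information

### 3.1 A Bound for All Sparse Perturbations

All our upper bounds come from one inequality. It bounds the effect of every sparse perturbation in terms of how that perturbation overlaps the queries. Let $\mathcal U$ be the set of unit vectors that equal a multiple of $x$ plus a $k$-sparse vector.

**Proposition 1.** *Let an $R$-round method output a set $S$ with $|S|=o(N)$. There are random subspaces $V_1\subseteq\dots\subseteq V_{R+1}$, with $x\in V_1$ and $\mathbb R^S\subseteq V_{R+1}$, such that the following holds uniformly over $u\in\mathcal U$ and classes $j$. With $q_t=\|P_{V_t}u\|^2$,*
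$$\frac{f_j(u)-f_y(u)}{2\sqrt N}\le\Big(\sum_{t=1}^R\kappa'(q_t)(q_{t+1}-q_t)+\int_{q_{R+1}}^1\kappa'(q)\,dq\Big)^{1/2}+o_P(1). \tag{3}$$
*For a local method, one may take $R=1$ and $V_1=\mathbb Rx$, and replace $\kappa'(q_1)$ by $\kappa'(\sqrt{q_1})^2$.*

The part of $u$ that the method has touched earns only a staircase. The untouched part may earn the full area.

### 3.2 Limits on Local and Adaptive Methods

**Theorem 2.** *Every local method with $|S|\le k$ satisfies $I(S)\le2\sqrt N\,(v_{\rm loc}+o_P(1))$. Equality holds when $S$ indexes the $k$ largest entries of $|\nabla(f_j-f_y)(x)|$, for any $j\ne y$.*

Singla et al. left open the effect of the Hessian at low confidence and with few classes. In this model, and measured by importance, no Taylor order improves on the gradient of one logit margin in either case. For $c=2$, thresholding that gradient gives the support of CAFO, so CAFO is an optimal local method.

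**Theorem 3.** *Every $R$-round method with $|S|\le k$ satisfies $I(S)\le2\sqrt N\,(v_R+o_P(1))$.*

The proof establishes this even for methods that are told all weights above the first layer.

## 4 The Impact of Adaptivity

### 4.1 An Optimal Method for Each Number of Rounds

The method below starts from noise and gradually replaces it by selected features. Its use of separate pools of coordinates comes from Gamarnik & Li (2018). Building a solution from orthogonal increments follows Subag (2021).

**Definition 3 (Sequential Smooth CAFO).** Fix a class $j\ne y$, a sample size $m$ and a maximizer of (2). For $0\le t\le R$, put $\tau_t=(1+\rho^2)(q_{t+1}-q_t)$. For $t\ge1$, put
$$\mu_t=\tau_t\kappa'(q_t)/v_R^2,\qquad k_t=\lfloor\mu_t(k-1)\rfloor .$$
Assign features $2,\dots,d$ independently and uniformly to pools $T_1,\dots,T_R$. Start from $\Delta_1=\sqrt{\tau_0}\,e_1$. In round $t$:

1. Average $\nabla(f_j-f_y)$ over the $m$ points $x+\Delta_t+\nu_{t,i}$. The entries of the $\nu_{t,i}$ are independent centered Gaussians of variance $(\rho^2-\|\Delta_t\|^2)/d$.
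2. Let $S_t$ be the $k_t$ features of $T_t$ where this average is largest.
3. Set $\Delta_{t+1}=\Delta_t+\sqrt{\tau_t/k_t}\,\mathbf 1_{S_t}$.

Output the support $S$ of $\Delta_{R+1}$.

Since $\sum_{t\ge0}\tau_t=\rho^2$ and $\sum_{t\ge1}\mu_t=1$, the final perturbation is feasible.

**Theorem 4.** *Sequential Smooth CAFO uses $Rm$ gradients and satisfies*
$$I(S)\ge2\sqrt N\Big(v_R\Big(1+\frac1{m\kappa'(q_0)}\Big)^{-1/2}-o_P(1)\Big).$$
*Hence the constant $v_R$ in Theorem 3 is optimal for every $R$. Moreover, $I^*=2\sqrt N\,(v_*+o_P(1))$.*

### 4.2 The Number of Rounds Required

The best fraction of $I^*$ available in $R$ rounds is therefore $v_R/v_*$.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $L$, $R$ and $\rho$,*
$$\frac{\min\{1,L\rho\}}{CR}\le1-\frac{v_R}{v_*}\le\frac{C\min\{1,L\rho\}}{R}.$$
*For fixed $\rho$ and $L\to\infty$,*
$$\frac{v_{\rm loc}}{v_*}\to\frac{4\sqrt2}{27\sqrt{1+\rho^2}}<0.21,\qquad \frac{v_1}{v_*}\to\frac2{\sqrt{27}}<0.39 .$$

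### 4.3 Importance Values Versus Saliency Maps

One might expect a group with 99% of the optimal importance to resemble the optimal group. For groups found in a fixed number of rounds, this is false.

**Theorem 6.** *For every $R$ and $\eta>0$ there is an $\epsilon>0$ with the following property. Let any $R$-round method output a set $S$ with $|S|=o(N)$. With probability tending to one, every $k$-sparse $\Delta$ with $\|\Delta\|\le\rho$ and loss at least $(1-\epsilon)I^*$ satisfies*
$$\sum_{i\notin S}\Delta_i^2\ge\rho^2-\eta .$$
*In particular, $\|\Delta^*\|\to\rho$ and $\sum_{i\in S}(\Delta_i^*)^2\to0$ in probability.*

Since $k=o(N)$, the method may report far more than $k$ features and still miss almost all of the optimal saliency map.

## 5 Comparison of Interpretation Methods

**Vanilla Gradient, CAFO and CASO** are local. Theorem 2 applies to any $k$ features taken from their maps.

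**SmoothGrad, Integrated Gradients, Smooth CAFO, Smooth CASO and SmoothHess** (Torop et al., 2023) are one-round methods when run with $o(N)$ samples. No choice of noise level, path or post-processing takes them past $v_1$.

**Greedy PIG** (Axiotis et al., 2023) recomputes attributions after each selection step. Theorem 3 bounds it whenever it runs for a fixed number of rounds within the query budget.

**Equal magnitudes.** Taking $\mu_t\propto\tau_t$ in Definition 3 moves all features in $S_1\cup\dots\cup S_R$ by asymptotically the same amount. Equation (11) below then gives a Riemann sum for $\int\sqrt{\kappa'}$. An integral of this form also gives the online threshold of Bhamidi et al. (2025). The unequal magnitudes permitted by Definition 1 are what allow our method to reach the staircase bound.

## 6 Conclusion and Future Work

For random deep ReLU networks, the attainable group importance is set by the number of adaptive rounds, and derivatives beyond the logit gradients add nothing. A fixed number of rounds approximates the optimal value well, but recovers none of the optimal map.

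These results are asymptotic, with error terms that may decay slowly in $\log(d/k)$. They concern untrained, fully connected networks, and we report no experiments. The trade-off for trained networks remains open. So do the trade-off with $\Omega(N)$ queries and the validity of Theorem 6 when $R$ grows with the dimension.

# Appendix

## A Proofs

### A.1 Preliminaries

Let $\Theta$ denote all weights except $G$. With $\varphi'(0):=0$ and $D_l=\operatorname{diag}\varphi'(z^l)$, the Jacobian of $\Phi$ is
$$J(z)=n^{-L/2}D_LG_{L-1}D_{L-1}\cdots G_1D_1 .$$
Put $b_i(z)=J(z)^Ta_i$, so that $\nabla f_i(x')=G^Tb_i(Gx')$. For a fixed $j\ne y$, put
$$a=(a_j-a_y)/\sqrt2,\qquad F(z)=\langle a,\Phi(z)\rangle,\qquad b(z)=J(z)^Ta .$$
Then $a$ is standard Gaussian and $f_j(x')-f_y(x')=\sqrt2F(Gx')$. The maps $F$ and $b$ are positively homogeneous of degrees one and zero. Also,
$$\max_j(f_j-f_y)\le\ell\le\max_j(f_j-f_y)+\log c. \tag{4}$$

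We use five standard facts. The first three are in Vershynin (2018). The fourth is the conditioning technique of Bolthausen (2014), which also underlies the algorithmic lower bounds of Celentano et al. (2020).

- **(G1)** A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma t$ with probability at most $e^{-t^2/2}$. An $n\times M$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt M$.
- **(G2)** Let $\Psi$ be a $K$-Lipschitz map from a set of bounded diameter in $\mathbb R^M$ to $\mathbb R^n$, with $\|\Psi\|\le\sigma$. Then $\sup|\langle a,\Psi\rangle|$ is $\sigma$-Lipschitz in $a$. By Sudakov–Fernique, its mean is $O(K\sqrt M+\sigma)$.
- **(G3)** Let $B$ be $n\times n$ with $\|B\|=O(1/n)$, and let $g,g'$ be independent standard Gaussians. By Hanson–Wright, $|g^TBg-\operatorname{tr}B|$ and $|g^TBg'|$ exceed a fixed $\epsilon$ with probability $e^{-\Omega(n)}$.
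- **(G4)** Suppose products $Gv$ and $G^Tw$ are revealed for adaptively chosen vectors spanning $V$ and $U$, respectively. Given the past, $P_U^\perp GP_V^\perp$ is standard Gaussian on $U^\perp\otimes V^\perp$.
- **(G5)** Suppose each of finitely many vectors is, given the past, standard Gaussian on a subspace determined by the past. If these subspaces are orthogonal and fill a fixed space, then the sum is standard Gaussian and independent of the initial information.

For (G5), let $X_t$ be the $t$th partial sum and $P_t$ the projection onto the first $t$ subspaces. Then $\exp(i\langle\lambda,X_t\rangle+\|P_t\lambda\|^2/2)$ is a martingale for every $\lambda$, which identifies the characteristic function.

The next lemma is a uniform version of familiar kernel and sign-flip estimates (Allen-Zhu et al., 2019; Bartlett et al., 2021).

**Lemma 1.** *Let $Z$ be an $n\times M$ standard Gaussian matrix independent of $\Theta$, with $M=o(n)$. There is a constant $C=C(L)$, and for each $\epsilon>0$ a $\delta>0$, such that the following hold with probability $1-e^{-\Omega(n)}$. For all unit vectors $\alpha,\alpha'$, with $q=\langle\alpha,\alpha'\rangle$, and all classes $i,i'$:*

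- *(a) $\|Z\|\le2\sqrt n$, $\ \sup_z\|J(z)\|\le C/\sqrt n$, and $|\langle\Phi(Z\alpha),\Phi(Z\alpha')\rangle-\kappa(q)|\le\epsilon$.*
- *(b) $\sup_z\|b_i(z)\|\le C$ and $|\langle b_i(Z\alpha),b_{i'}(Z\alpha')\rangle-\mathbf 1_{i=i'}\kappa'(q)|\le\epsilon$.*
- *(c) $\|b_i(Z\alpha+h)-b_i(Z\alpha)\|\le\epsilon$ whenever $\|h\|\le\delta\sqrt n$.*

*Proof.* Every event below fails with probability $e^{-\Omega(n)}$. The norm bounds follow from (G1). First fix $\alpha,\alpha'$, and put $z=Z\alpha$ and $z'=Z\alpha'$.

*Kernels.* Take an independent standard Gaussian $g$. Propagate it by $g^1=g$ and $g^{l+1}=n^{-1/2}G_lD_lg^l$, and define $g'^l$ in the same way from $z'$ and the same $g$.

Given the earlier layers, the $n$ coordinates of $(z^l,z'^l,g^l,g'^l)$ are independent centered Gaussian quadruples. The next covariance matrix is the normalized Gram matrix of $(\varphi(z^l),\varphi(z'^l),D_lg^l,D_l'g'^l)$. Its entries are averages of independent subexponential variables. Their means are uniformly continuous in the current covariance while the variances stay near one.

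Bernstein's inequality and induction therefore keep each covariance arbitrarily close to its limit, uniformly in $q$. In the limit, all variances are one and the first pair is independent of the second. At each layer, the first correlation $s$ becomes $\kappa_1(s)$ and the second is multiplied by $\kappa_1'(s)$. This proves (a) at $\alpha,\alpha'$. By the chain rule, it also shows that $\langle J(z)g,J(z')g\rangle$ is close to $\kappa'(q)$. Applying (G3) to $g$ shows that $\operatorname{tr}J(z)J(z')^T$ is close to $\kappa'(q)$. Applying it to $a_i,a_{i'}$ gives (b).

*Stability.* Fix a small $\eta$. By Hoeffding's inequality, each $z^l$ has at most $2\eta n$ entries in $[-\eta,\eta]$. Adding $h$ to $z$ moves $z^l$ by at most $C\delta\sqrt n$. For small $\delta$, it therefore changes at most $2\eta n+C^2\delta^2n/\eta^2\le3\eta n$ entries of each $D_l$.

So $J(z+h)$ lies in a family of at most $(e/(3\eta))^{3\eta nL}$ matrices that does not depend on $a_i$. For each member $J'$, the difference $J'-J(z)$ has rank at most $3\eta nL$ and norm at most $2C/\sqrt n$. For small $\eta$, (G1) gives
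$$\mathbb P\big(\|(J'-J(z))^Ta_i\|>\epsilon\big)\le e^{-\epsilon^2n/(32C^2)} .$$
Decreasing $\eta$ if necessary, a union bound proves (c) at $\alpha$.

*Uniformity.* A sufficiently fine net of the sphere has $e^{O(M)}=e^{o(n)}$ points. Take a union bound over pairs of net points. Extend to all points using (c) and the Lipschitz bound on $\Phi$, and adjust $\epsilon$ and $\delta$. ∎

The event in (a) does not involve the output weights. Parts (b) and (c) hold for $b$ with error $2\epsilon$. Integrating along a segment gives, for $\|h\|\le\delta\sqrt n$,
$$|F(Z\alpha+h)-F(Z\alpha)-\langle b(Z\alpha),h\rangle|\le2\epsilon\|h\|. \tag{5}$$

The next lemma limits how well a future gradient can be predicted. The use of independent copies with Jensen's inequality is borrowed from Huang & Sellke (2025).

**Lemma 2.** *Split the matrix of Lemma 1 as $Z=[Z',Z'']$. Let $U\subseteq\mathbb R^n$ be a random subspace of deterministic dimension $o(n)$, with $Z''$ independent of $(\Theta,Z',U)$. For each $\epsilon>0$, with probability $1-e^{-\Omega(n)}$, all unit vectors $\alpha=(\alpha',\alpha'')$ satisfy*
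$$\|P_Ub(Z\alpha)\|^2\le\kappa'(\|\alpha'\|^2)+\epsilon .$$

*Proof.* Fix $\alpha$ and put $q=\|\alpha'\|^2$. Let $w\in U$ be a unit vector with fixed coordinates in an orthonormal basis of $U$. Take $m=\lceil1/\epsilon\rceil$ independent copies $Z_i''$ of $Z''$, and put $z_i=Z'\alpha'+Z_i''\alpha''$. Lemma 1, applied to $[Z',Z_1'',\dots,Z_m'']$, gives
$$\Big\|\frac1m\sum_ib(z_i)\Big\|^2\le\kappa'(q)+3\epsilon$$
with probability $1-e^{-\Omega(n)}$. When this holds, the events $\mathcal E_i=\{\langle w,b(z_i)\rangle>\sqrt{\kappa'(q)+3\epsilon}\}$ cannot all occur.

Given $(\Theta,Z',U)$, these events are independent and equally likely. Jensen's inequality gives $\mathbb P(\mathcal E_1)^m\le\mathbb P(\bigcap_i\mathcal E_i)=e^{-\Omega(n)}$. Take a union bound over nets of size $e^{o(n)}$ for $\alpha$ and $w$. Extend by Lemma 1(b,c) and rescale $\epsilon$. ∎

### A.2 Proof of Proposition 1

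Fix $j\ne y$ and $\epsilon\in(0,1)$. Constants in $O(\cdot)$ do not depend on $\epsilon$.

**Step 1: What the queries reveal.** Give the method $\Theta$ in advance, and set $V_0=U_0=\{0\}$. In round $t$, proceed as follows.

1. Let $V_t$ contain $V_{t-1}$, $x$ and the new query points. Reveal $GP_{V_t}$.
2. Let $U_t$ contain $U_{t-1}$ and all vectors $b_i(Gx')$ at the new query points. Reveal $P_{U_t}G$.

This information determines the answers to the queries. At the end, let $V_{R+1}\supseteq V_R+\mathbb R^S$ and reveal $GP_{V_{R+1}}$. Pad the spaces as they are chosen, so that their dimensions are deterministic and $o(N)$. For a local method, take $V_1=\mathbb Rx$ and $\dim U_1=c$.

Let $A_t$ and $B_t$ have orthonormal columns spanning $V_t\cap V_{t-1}^\perp$ and $U_t\cap U_{t-1}^\perp$. Sorting the blocks of $G$ by the time at which they are revealed gives
$$G=\sum_{t=1}^{R+1}P_{U_{t-1}}^\perp GA_tA_t^T+\sum_{t=1}^RB_tB_t^TGP_{V_t}^\perp+P_{U_R}^\perp GP_{V_{R+1}}^\perp. \tag{6}$$
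With auxiliary standard Gaussian matrices $E_t$, put
$$Z_t=P_{U_{t-1}}^\perp GA_t+P_{U_{t-1}}E_t,\qquad Z=[Z_1,\dots,Z_{R+1}].$$
By (G4), each $Z_t$ is standard Gaussian given the past. By (G1), $\|P_{U_{t-1}}E_t\|=o_P(\sqrt N)$. None of these objects depends on $u$.

**Step 2: Gaussian coordinates for a fixed $u$.** Let $\mathcal N$ be a union of $\epsilon$-nets of the unit spheres of $\mathbb Rx+\mathbb R^T$, over $|T|=k$. We may take
$$|\mathcal N|\le\tbinom dk(3/\epsilon)^{k+1}=e^{(1+o(1))N}.$$
Fix $u\in\mathcal N$. Write $P_{V_t}^\perp u=\sqrt{1-q_t}\,w_t$, where $w_t\perp V_t$ is a unit vector determined by $u$ and $V_t$. By (G4), $\gamma_t:=B_t^TGw_t$ is standard Gaussian given the past.

Take auxiliary standard Gaussian vectors $\eta_t$ of the same dimensions. Fix angles $\omega=(\omega_1,\dots,\omega_R)$ in an $\epsilon$-grid of $[0,\pi/2]^R$ that contains $0$. Define
$$\gamma_t'=\gamma_t\cos\omega_t-\eta_t\sin\omega_t,\qquad\gamma_t''=\gamma_t\sin\omega_t+\eta_t\cos\omega_t,$$
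$$\zeta^\omega=P_{U_R}^\perp Gw_{R+1}+\sum_{t=1}^RB_t\gamma_t''.$$
Apply (G5) in the order $Z_1,(\gamma_1',\gamma_1''),Z_2,\dots,Z_{R+1},P_{U_R}^\perp Gw_{R+1}$. It shows that $(Z,\zeta^\omega,\gamma')$ is jointly standard Gaussian and independent of $\Theta$.

By (G1) and a union bound, with probability tending to one, $\gamma$, $\eta$, $\gamma'$ and $\gamma''$ have norm $O(\sqrt N)$ for all $u\in\mathcal N$ and all $\omega$. Since $n/N\to\infty$, the conclusions of Lemmas 1 and 2 also survive a union bound over $(u,\omega)$.

We may therefore choose $\omega$ after seeing the $q_t$. Choose it so that, up to $O(\epsilon)$,
$$\sqrt{1-q_t}\,\sin\omega_t=\sqrt{1-q_{R+1}},\qquad\sqrt{1-q_t}\,\cos\omega_t=\sqrt{q_{R+1}-q_t}.$$
Since $\gamma_t=\gamma_t'\cos\omega_t+\gamma_t''\sin\omega_t$, equation (6) gives $\|Gu-z-h\|=O(\epsilon\sqrt N)$, where
$$z=\sum_{t=1}^{R+1}Z_tA_t^Tu+\sqrt{1-q_{R+1}}\,\zeta^\omega,\qquad h=\sum_{t=1}^R\sqrt{q_{R+1}-q_t}\,B_t\gamma_t'.$$
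Here $z$ is $[Z,\zeta^\omega]$ times a unit vector, and $\|h\|=O(\sqrt N)=o(\sqrt n)$. The Lipschitz bound on $F$ and (5) yield
$$F(Gu)\le F(z)+\langle b(z),h\rangle+O(\epsilon\sqrt N). \tag{7}$$

**Step 3: The staircase.** The matrix $[Z_{t+1},\dots,Z_{R+1},\zeta^0]$ is independent of $(\Theta,Z_1,\dots,Z_t,U_t)$, as one sees by revealing $\eta$ last. So Lemma 2 applies when $\omega=0$. Since $\|\zeta^\omega-\zeta^0\|=O(\sqrt N)$, Lemma 1(c) transfers the conclusion to $z$:
$$\|P_{U_t}b(z)\|^2\le\kappa'(q_t)+O(\epsilon). \tag{8}$$
Cauchy–Schwarz and summation by parts give
$$\begin{aligned}\langle b(z),h\rangle^2&\le\|\gamma'\|^2\sum_t(q_{R+1}-q_t)\|B_t^Tb(z)\|^2\\&=\|\gamma'\|^2\sum_t(q_{t+1}-q_t)\|P_{U_t}b(z)\|^2.\end{aligned} \tag{9}$$

For a local method, $Z_1=Gx$. By Lemma 1(b), the vectors $b_i(Gx)$ form a nearly orthonormal basis of $U_1$ when $\epsilon$ is small. Their inner products with $b(z)$ are $\kappa'(\langle u,x\rangle)(\mathbf 1_{i=j}-\mathbf 1_{i=y})/\sqrt2+O(\epsilon)$. So (8) holds with $\kappa'(\sqrt{q_1})^2$ in place of $\kappa'(q_1)$.

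**Step 4: The untouched part.** Take auxiliary standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$, with $m=\lceil1/\epsilon\rceil$. For a unit vector $(\alpha,s)$ with scalar last coordinate, put
$$\bar\Phi(\alpha,s)=\frac1m\sum_i\Phi(Z\alpha+s\xi_i).$$
This map does not depend on $(u,\omega)$. Since $Z$ has $o(N)$ columns, (G2) gives $\sup|\langle a,\bar\Phi\rangle|=o_P(\sqrt N)$. Lemma 1(a), applied to $[Z,\zeta^\omega,\xi_1,\dots,\xi_m]$, gives
$$\|\Phi(Z\alpha+s\zeta^\omega)-\bar\Phi(\alpha,s)\|^2\le(1-\kappa(\|\alpha\|^2))(1+1/m)+4\epsilon .$$
On that event, the map
$$\Psi(\alpha,s)=\frac{\Phi(Z\alpha+s\zeta^\omega)-\bar\Phi(\alpha,s)}{\sqrt{1-\kappa(\|\alpha\|^2)+5\epsilon}}$$
has norm at most one, and its Lipschitz constant depends only on $L$ and $\epsilon$. With $Y=\sup|\langle a,\Psi\rangle|$, we obtain
$$F(z)\le Y\sqrt{1-\kappa(q_{R+1})+5\epsilon}+o_P(\sqrt N). \tag{10}$$

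For fixed $(u,\omega)$, condition on $Z$, $\zeta^\omega$, the $\xi_i$ and the $G_l$. Then $(\|\gamma'\|^2+Y^2)^{1/2}$ is a 1-Lipschitz function of the standard Gaussian vector $(\gamma',a)$. Its mean is $o(\sqrt N)$ by (G2). By (G1), it exceeds $(1+\epsilon)\sqrt{2N}$ with probability at most $e^{-((1+\epsilon)^2-o(1))N}$. So with probability tending to one, this happens for no pair $(u,\omega)$.

Combining (7)–(10) by Cauchy–Schwarz gives, for all $u\in\mathcal N$,
$$\frac{F(Gu)}{\sqrt{2N}}\le\Big(\sum_t\kappa'(q_t)(q_{t+1}-q_t)+1-\kappa(q_{R+1})+O(\epsilon)\Big)^{1/2}+O(\epsilon).$$

**Step 5: Removing the net.** By (G1), with probability tending to one, $G$ has norm at most $2\sqrt n$ on every space $\mathbb Rx+\mathbb R^T$ with $|T|=k$. On each such space, apply (G2) and (G1) to $\Phi(Gu)-\Phi(Gu')$, indexed by unit vectors with $\|u-u'\|\le\epsilon$. A union bound over $T$ gives, uniformly,
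$$|F(Gu)-F(Gu')|=O(\sqrt k+\epsilon\sqrt N).$$
The right side of (3) is uniformly continuous in $u$, and $k=o(N)$. Letting $\epsilon\to0$ proves the proposition. ∎

### A.3 Proof of the Upper Bounds in Theorems 2, 3 and 4

Let $\Delta$ be $k$-sparse, with $r=\|\Delta\|\le\rho$, and put $u=(x+\Delta)/\|x+\Delta\|$. By (1), $\langle x,\Delta\rangle=o(1)$ uniformly. Hence
$$\|x+\Delta\|^2=1+r^2+o(1),\qquad q_1\ge\langle u,x\rangle^2=\frac1{1+r^2}+o(1)\ge q_0-o(1).$$
By homogeneity and (4), the loss divided by $2\sqrt N$ is at most $\sqrt{1+r^2}$ times the right side of (3).

If $\Delta\in\mathbb R^S$, then $q_{R+1}=1$, which gives Theorem 3. For a local method we also have $q_1=(1+r^2)^{-1}+o(1)$, and the bound becomes $r\kappa'((1+r^2)^{-1/2})+o_P(1)$. This is the upper bound in Theorem 2.

For arbitrary $\Delta$, the staircase lies below $\kappa'$. Thus $I^*\le2\sqrt N(v_*+o_P(1))$. ∎

### A.4 Proof of the Lower Bounds in Theorems 2 and 4

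We use the following fact. If $k'\to\infty$ and $D/k'\to\infty$, the $k'$ largest values, or absolute values, of $D$ independent standard Gaussians sum to $(1+o_P(1))k'\sqrt{2\log(D/k')}$. The upper bound is a union bound. The lower bound follows by counting entries above $\sqrt{2(1-\epsilon)\log(D/k')}$.

**Separating the pools.** The noise variances are deterministic, so we may draw all pools and noise vectors first and condition on them. Let $V$ be spanned by $e_1$ and by the restrictions of $x$ and of every noise vector to every pool. Its dimension is bounded. Moreover $V^\perp=O_1\oplus\dots\oplus O_R$, where $O_t=\mathbb R^{T_t}\cap V^\perp$.

With probability tending to one, $|T_t|\sim d/R$, and the spanning vectors in each pool are asymptotically orthogonal with norms bounded away from zero. Each has norm $o(1)$ on every set of $k$ coordinates. For $x$ this follows from (1), and for the noise a union bound gives $O(\sqrt{N/d})$. Consequently $\|P_Vw\|=o(1)$, uniformly over $k$-sparse unit vectors $w$ supported in one pool.

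**Gaussian coordinates.** Write $x_{t,i}$ for the query points. Put $\bar b_t=\frac1m\sum_ib(Gx_{t,i})$, and let $\hat b_t$ be a unit vector in its direction. These vectors are determined by $\Theta$ and the restriction of $G$ to $V+O_1+\dots+O_{t-1}$. They are therefore independent of $GP_{O_t}$. So we can write
$$P_{O_t}G^T\hat b_t=P_{O_t}\gamma_t,$$
with $\gamma_t$ standard Gaussian on $\mathbb R^{T_t}$. The set $S_t$ is determined by the past and $P_{O_t}\gamma_t$.

Let $w_t=\mathbf 1_{S_t}/\sqrt{k_t}$, and let $\hat w_t$ be the unit vector along $P_{O_t}w_t$. Then
$$\beta_t:=\langle\hat b_t,G\hat w_t\rangle=(1+o(1))\langle\gamma_t,w_t\rangle+o_P(1)=O_P(\sqrt N).$$
With an auxiliary standard Gaussian scalar $\eta_t$, put $\zeta_t=G\hat w_t+(\eta_t-\beta_t)\hat b_t$. By (G4), this vector is standard Gaussian given the past and $P_{O_t}\gamma_t$.

Let $A$ be an orthonormal basis matrix of $V$. Then $Z=[GA,\zeta_1,\dots,\zeta_R]$ is standard Gaussian and independent of $\Theta$. All query points, and the final point $\tilde x=x+\Delta_{R+1}$, lie in the span of the orthonormal system $(A,\hat w_1,\dots,\hat w_R)$. If such a point $x'$ has coordinates $\alpha$, then
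$$Gx'=Z\alpha+\sum_t\langle x',\hat w_t\rangle(\beta_t-\eta_t)\hat b_t .$$
The last sum has norm $O_P(\sqrt N)$. Lemma 1(b,c) therefore gives, for any two of these points,
$$\langle b(Gx'),b(Gx'')\rangle=\kappa'(\cos\angle(x',x''))+o_P(1).$$

All these points have squared norm $1+\rho^2+o_P(1)$. Since $1+\|\Delta_t\|^2=(1+\rho^2)q_t$, the cosine between distinct queries of round $t$ tends to $q_t$. The same holds between such a query and $\tilde x$. Hence, in probability,
$$\|\bar b_t\|^2\to\kappa'(q_t)+\frac{1-\kappa'(q_t)}m,\qquad\langle b(G\tilde x),\bar b_t\rangle\to\kappa'(q_t).$$

**Quality of the selection.** Given the pools and noise, there are only $e^{O(N)}$ possible query points $x'$. Condition on the hidden layers. For each such $x'$ and each column $v$ of $A$, the variable $\langle b(Gx'),Gv\rangle=\langle a,J(Gx')Gv\rangle$ is Gaussian. Its variance is bounded on the event in Lemma 1(a). A union bound, together with the limit of $\|\bar b_t\|$, gives $\|P_VG^T\hat b_t\|=O_P(\sqrt N)$.

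It follows that, uniformly over $k$-sparse unit vectors $w\in\mathbb R^{T_t}$,
$$\langle G^T\hat b_t,w\rangle-\langle\gamma_t,w\rangle=\langle P_V(G^T\hat b_t-\gamma_t),P_Vw\rangle=o_P(\sqrt N).$$
The vector $w_t$ maximizes $\langle G^T\hat b_t,w\rangle$ among normalized indicators of $k_t$-subsets of $T_t$. The fact on order statistics now gives $\beta_t=\sqrt{2\mu_tN}+o_P(\sqrt N)$.

**The final value.** We have $\langle\tilde x,\hat w_t\rangle\to\sqrt{\tau_t}$. Also $\sup_{\|\alpha\|=1}|F(Z\alpha)|=O_P(1)$ by (G2). Equation (5) gives
$$\frac{F(G\tilde x)}{\sqrt{2N}}=\sum_{t=1}^R\frac{\sqrt{\mu_t\tau_t}\ \kappa'(q_t)}{\sqrt{\kappa'(q_t)+(1-\kappa'(q_t))/m}}+o_P(1). \tag{11}$$
Since $\sum_t\sqrt{\mu_t\tau_t\kappa'(q_t)}=v_R$, equations (11) and (4) prove the inequality in Theorem 4. This holds for every $m$ and $R$, and $v_R\to v_*$. Thus $I^*\ge2\sqrt N(v_*-o_P(1))$.

For Theorem 2, repeat the argument with the single query $x$, one pool containing all features, and $V=\mathbb Rx$. Let $w$ be the normalized sign vector of the margin gradient on its $k$ largest absolute entries, and put $\tilde x=x+rw$. Now $\beta_1=\sqrt{2N}+o_P(\sqrt N)$, and $\langle b(G\tilde x),\hat b_1\rangle\to\kappa'((1+r^2)^{-1/2})$. Choosing the best $r\le\rho$ gives $v_{\rm loc}$. ∎

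### A.5 Proof of Theorem 5

All implied constants here are absolute. The angle estimates are of the kind developed by Buchanan et al. (2021).

**Angles.** For $\theta\in(0,\pi/2]$, define $\chi(\theta)\in(0,\theta)$ by $\cos\chi(\theta)=\kappa_1(\cos\theta)$. Let $\theta_l$ be the $l$th iterate, with $\theta_0=\theta$. The chain rule gives
$$K(\theta):=\kappa'(\cos\theta)=\prod_{l=0}^{L-1}(1-\theta_l/\pi)\ge1-L\theta/\pi .$$
Taylor expansion gives $\chi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence
$$\frac1{\chi(\theta)}-\frac1\theta=\frac1{3\pi}+O(\theta),\qquad1-\frac\theta\pi=\Big(\frac{\chi(\theta)}\theta\Big)^3e^{O(\theta^2)}.$$
The first expression extends to a positive continuous function on $[0,\pi/2]$. So $\theta_l\asymp\theta/(1+l\theta)$ and $\sum_l\theta_l^2=O(\theta)$. Telescoping gives
$$K(\theta)=(\theta_L/\theta)^3e^{O(\theta)}\asymp(1+L\theta)^{-3}. \tag{12}$$

Put $\vartheta=\arccos q_0\asymp\min\{1,\rho\}$ and $\sigma=\min\{\vartheta,1/L\}$. The full area is $1-\cos\vartheta_L\asymp\sigma^2$, and $L\sigma\asymp\min\{1,L\rho\}$. Since $1-v_R/v_*\asymp1-v_R^2/v_*^2$, it suffices to show that the best staircase misses an area of order $L\sigma^3/R$.

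**Upper bound on the missed area.** On an interval of length $\lambda$ where $\kappa'$ varies by $H$, using $R'$ equal steps misses at most $\lambda H/R'$. If $\vartheta\le1/L$, this gives $O(\vartheta^2\cdot L\vartheta/R)$, as required.

Otherwise, cut the range of angles into $[0,1/L]$ and the blocks $[2^{i-1}/L,2^i/L]$ for $i\ge1$, truncated at $\vartheta$. In the variable $q$, block $i\ge0$ has length $O(4^i/L^2)$. By (12), its height is $O(8^{-i})$. Give it $R_i=\lfloor2^{-i/2}R/4\rfloor$ equal steps, and leave it uncovered if $R_i=0$. This uses at most $R$ steps, and the missed area is
$$\sum_iO\Big(\frac{2^{-i}}{L^2\max\{1,R_i\}}\Big)=O\Big(\frac1{RL^2}\Big).$$

**Lower bound on the missed area.** For $\theta\le\sigma$ we have $K(\theta)\ge1/2$. For $l<L$,
$$\frac{d\theta_l}{d\theta}=\frac{\sin\theta}{\sin\theta_l}\prod_{i<l}(1-\theta_i/\pi)\ge K(\theta).$$
Differentiating the product defining $K$ gives $-K'(\theta)\ge L/(4\pi)$. So $\kappa''\ge L/(4\pi\sigma)$ on $[\cos\sigma,1)$.

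A staircase divides this interval into at most $R+1$ pieces, on each of which it is constant and lies below $\kappa'$. By Cauchy–Schwarz, it misses an area of at least
$$\frac L{8\pi\sigma}\cdot\frac{(1-\cos\sigma)^2}{R+1}\asymp\frac{L\sigma^3}R .$$

**Large depth.** The recursion for $1/\theta_l$ gives $\vartheta_L\sim3\pi/L$. With (12), it also gives $K(3\pi s/L)\to(1+s)^{-3}$, uniformly for bounded $s$. Equation (12) shows that large $s$ does not contribute to the maxima below. Therefore
$$v_*^2\sim\frac{1+\rho^2}2\Big(\frac{3\pi}L\Big)^2,\qquad\frac{v_1^2}{v_*^2}\to\max_{s\ge0}\frac{s^2}{(1+s)^3},\qquad v_{\rm loc}\sim\frac{3\pi}L\max_{s\ge0}\frac s{(1+s)^3}.$$
Both maxima equal $4/27$, which gives the stated limits. ∎

### A.6 Proof of Theorem 6

Use the notation of Section A.3. The expression in parentheses in (3) equals $\int_{q_0}^1\kappa'-\mathcal D$, where
$$\mathcal D=\int_{q_0}^{q_1}\kappa'(q)\,dq+\sum_{t=1}^R\int_{q_t}^{q_{t+1}}\big(\kappa'(q)-\kappa'(q_t)\big)\,dq .$$
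The first term is at least $-o(1)$, and the others are nonnegative. By Theorem 4, $I^*=2\sqrt N(v_*+o_P(1))$. So if the loss at $\Delta$ is at least $(1-\epsilon)I^*$, then, uniformly in $\Delta$,
$$\rho^2-r^2\le O(\epsilon)+o_P(1),\qquad\mathcal D\le O(\epsilon)+o_P(1).$$

The function $\kappa'$ is positive and strictly increasing. On the compact set $q_0\le q_1\le\dots\le q_{R+1}\le1$, the continuous function $\mathcal D$ therefore vanishes only when $q_{R+1}=q_0$. By choosing $\epsilon$ small, we can force $q_{R+1}$ to be arbitrarily close to $q_0$, and $r$ to $\rho$, with probability tending to one.

Finally, $V_{R+1}$ contains $x$ and $\mathbb R^S$. Hence
$$\sum_{i\notin S}\Delta_i^2\ge\|P_{V_{R+1}}^\perp(x+\Delta)\|^2=(1+r^2)(1-q_{R+1})+o(1).$$
Since $(1+\rho^2)(1-q_0)=\rho^2$, the right side is at least $\rho^2-\eta$ for small enough $\epsilon$. ∎
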